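\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the length of the accessibility test at rational states of pointwise submersive discrete-time systems}
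\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accessibility of a rational discrete-time control system from a state $x_0$ is known to be settled in finitely many steps, but the Noetherian proof of this fact gives no elementary bound on their number. Such a bound is proved here when the coefficients and $x_0$ are rational and, at every complex state, the transition map is defined and submersive for at least one input value. If a system of this class is accessible from $x_0$, then it is accessible in at most $2^{(nd\tau)^{Cn^2}}$ steps, where $n$ is the state dimension, $d$ the degree, $\tau$ the bit size of the data, and $C$ an absolute constant. Accessibility from $x_0$ is decidable for this class in doubly exponential time. For integer polynomial systems with Jacobian determinant $\pm1$ and integer $x_0$, the number of steps in each fixed dimension is at most polynomial in $d$ and linear in $\tau$. The proofs replace the ascending chain of ideals by a descent through at most $n+2$ varieties, guided by a $p$-adic valuation attached to the attainable set.
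\end{abstract}

\section{Introduction}

A discrete-time system is accessible from a state $x_0$ if the states that can be reached from $x_0$ fill a set with nonempty interior. The rank condition that characterizes this property involves input sequences of every length \cite{JS}. At a generic state of a generically submersive system, $n$ steps suffice, where $n$ is the state dimension \cite{AKM}. At special states more may be needed. Sarafrazi, Paw\l uszewicz, Bartosiewicz and Kotta \cite{SPBK} proved that for each rational system some finite number of steps, the accessibility index, suffices at all states. They find it by waiting for a chain of ideals to stabilize. This leaves open how long the test is in terms of the data, and whether accessibility from a given state can be decided in elementary time, that is, within a fixed number of exponentials.

\begin{example}\label{ex:counter}
Let $n=2l$, $x=(\alpha_1,\beta_1,\ldots,\alpha_l,\beta_l)$, $\pi_0=1$ and $\pi_i=\alpha_1\cdots\alpha_i$. Define a map $F$ by
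\[
\alpha_i\mapsto\alpha_i'=\alpha_i+\pi_{i-1}(1-2\beta_i),\qquad
\beta_i\mapsto\beta_i+\pi_{i-1}(2\alpha_i'-1).
\]
It is a composition of shears, so its Jacobian determinant is $1$. If $\alpha_i=\beta_i\in\{0,1\}$ for all $i$, then $F$ flips the $i$th pair exactly when $\pi_{i-1}=1$. Thus $F$ is a binary counter. The system $x(t+1)=F(x(t))+\pi_l(x(t))u(t)$, $u(t)\in\R^n$, has degree at most $n$ and integer coefficients of absolute value at most $4$. From $x_0=0$, the input has no effect until the counter reaches $2^l-1$. The system first becomes accessible from $x_0$ in $2^{n/2}$ steps.
\end{example}

Our aim is an upper bound for initial states that can be given exactly to an algorithm. Suppose that the system has degree at most $d$, and that its coefficients and $x_0$ are rational, of bit size at most $\tau$. We call an odd prime $p$ good if, modulo $p$, some infinite trajectory from $x_0$ avoids the poles of the transition map and eventually passes only through points where this map is submersive. The main result (Theorem~\ref{thm:main}) says that if $p$ is good and the system is accessible from $x_0$, then it is accessible in at most
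\begin{equation}\label{eq:bound}
\tau\, d^{\,(np)^{Cn}}
\end{equation}
steps, where $C$ is an absolute constant. For integer polynomial systems with Jacobian determinant $\pm1$ and integer $x_0$ one can take $p=3$. A good prime of controlled size also exists whenever, at each complex state, the transition map is defined and submersive for some input value. We call such systems pointwise submersive. They include all polynomial systems that have a polynomial inverse for one input value. For this class we obtain a doubly exponential bound on the number of steps (Theorem~\ref{thm:sub}) and a decision algorithm running in doubly exponential time (Theorem~\ref{thm:alg}). The bounds depend on the size of $x_0$, so they are not bounds on the accessibility index over all real states.

For polynomial systems in continuous time, Gabrielov \cite{Gab} bounded the depth of the Lie bracket test by a polynomial in the degree, in each fixed dimension. The general estimates in discrete time are far larger, already for the time that an orbit of an input-free map can spend in a variety before leaving it. Novikov and Yakovenko \cite{NY} obtained a bound of Ackermann type and, for dimension-preserving maps, a tower of exponentials whose height grows with $n$. The effective difference Nullstellensatz \cite{OPS} also gives a tower. For a rational initial state, deciding whether the orbit ever leaves is the zeroness problem for polynomial recursive sequences. This problem is PSPACE-hard \cite{CDMP}, and the upper bound from \cite{BDSW} is Ackermannian. Towers arise in such estimates because a trajectory may jump between the components of a variety. One must wait until a component is revisited, degrees grow exponentially during the wait, and this is repeated in each dimension.

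We avoid the wait by means of the $p$-adic method of Skolem, Mahler and Lech. It was extended to automorphisms and \'etale maps in \cite{Bell,BGT}, and we use the interpolation series of Poonen \cite{Poonen}. The method shows that the return times of an orbit to a variety form finitely many arithmetic progressions and a finite set. It has been used to bound periods \cite{BGTper,Whang} and to certify zero counts for individual orbits \cite{Terskii}. Explicit bounds on the number of returns for special maps are given in \cite{OS}. Here the method is extended to systems with inputs, where it produces a single valuation on the ring of polynomials in the state. We then prove a gap estimate for this valuation. The scheme of that proof, which repeatedly selects a component close to the trajectory and intersects it with its shift, is borrowed from the zero estimates of Nesterenko and Philippon \cite{NP}. We are not aware of an earlier elementary bound on the length of the test for the above classes, even in the case of the zeroness problem for polynomial automorphisms.

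Section~\ref{sec:prel} fixes the notation and the assumptions. Section~\ref{sec:crit} reduces accessibility to the vanishing of one polynomial and brings the system to a normal form. The bounds are proved in Section~\ref{sec:bounds}, and the algorithm is listed in the Appendix.

\section{Preliminaries}\label{sec:prel}

We study systems of the form
\begin{equation}\label{eq:sys}
x(t+1)=\Phi(x(t),u(t)),\qquad \Phi=\frac{(P_1,\ldots,P_n)}{Q},\qquad x(0)=x_0=\frac{z_0}{q_0},
\end{equation}
where $x(t)\in\R^n$, $u(t)$ lies in a nonempty open set $U\subseteq\R^m$, $P_i,Q\in\Z[x,u]$, $z_0\in\Z^n$, and $q_0$ is a positive integer. The case $m=0$ of a system without inputs is allowed. For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. We fix integers $d\ge2$ and $\tau\ge1$ such that
\begin{equation}\label{eq:data}
\deg P_i,\ \deg Q\le d,\qquad \|P_i\|,\ \|Q\|,\ |z_{0,i}|,\ q_0\le2^\tau .
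\end{equation}
Logarithms are to base $2$, and $\N=\{0,1,\ldots\}$. The letter $C$ denotes an absolute constant that may change from one occurrence to the next.

An input sequence is \emph{admissible} if $Q$ does not vanish along the resulting trajectory. Let $\cA_k^+(x_0)$ be the set of states reached from $x_0$ by admissible sequences in $U^k$, and let $\cA^+(x_0)=\bigcup_k\cA_k^+(x_0)$.

\begin{definition}
The system is \emph{accessible from $x_0$} if $\cA^+(x_0)$ has nonempty interior, and \emph{accessible from $x_0$ in $k$ steps} if $\cA_k^+(x_0)$ has nonempty interior. The least such $k$ is denoted by $r(x_0)$.
\end{definition}

\begin{definition}
The system is \emph{pointwise submersive} if for every $x\in\CC^n$ there is $u\in\CC^m$ such that
\begin{equation}\label{eq:sub}
Q(x,u)\ne0\qquad\text{and}\qquad\rank\frac{\partial\Phi}{\partial(x,u)}(x,u)=n .
\end{equation}
\end{definition}

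\begin{definition}
An odd prime $p\nmid q_0$ is \emph{good} for (\ref{eq:sys}) if there are sequences $\bar x_k\in\F_p^n$ and $\bar u_k\in\F_p^m$, $k\in\N$, with the following properties over $\F_p$. The point $\bar x_0$ is the reduction of $x_0$. For all $k$ we have $Q(\bar x_k,\bar u_k)\ne0$ and $\bar x_{k+1}=\Phi(\bar x_k,\bar u_k)$. For all sufficiently large $k$, condition (\ref{eq:sub}) holds at $(\bar x_k,\bar u_k)$.
\end{definition}

Whether $p$ is good can be checked by searching a finite graph with vertex set $\F_p^n$. If a good prime exists, then (\ref{eq:sub}) holds generically. Moreover, by induction on $k$, the state at time $k$ is a well-defined rational function $\xi_k$ of $\bu=(u_0,\ldots,u_{k-1})$, because no denominator vanishes at an integer lift of the sequence $\bar u_k$. The non-admissible sequences lie in a proper algebraic subset of $\R^{mk}$. Hence a polynomial $h$ vanishes on $\cA_k^+(x_0)$ if and only if $h(\xi_k)=0$ as a rational function. All equalities of this kind below are identities in the inputs.

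An integer polynomial in state variables, and possibly input variables, has \emph{size at most $s$} if its degree in the state variables is at most $s$ and its norm is at most $2^{s\tau}$. Rational maps are composed by clearing denominators. If $g$ has degree at most $\delta$ in the state variables and $R=(R_1,\ldots,R_n)$, then $R_0^\delta\,g(R/R_0)$ is a polynomial, and
\begin{equation}\label{eq:comp}
\|R_0^\delta\,g(R/R_0)\|\le\|g\|\max_{0\le i\le n}\|R_i\|^\delta .
\end{equation}
Its degree in the state variables is at most $\delta$ times the largest such degree of $R_0,\ldots,R_n$.

Let $v_p$ be the $p$-adic valuation. The ring $\Z_p\la z\ra$ consists of the power series in finitely many variables $z$ whose coefficients lie in $\Z_p$ and tend to zero. For such a series $f$, let $v(f)$ be the least valuation of a coefficient, with $v(0)=\infty$. Gauss's lemma gives $v(fg)=v(f)+v(g)$. Substituting elements of such a ring for the variables cannot decrease $v$. A series congruent modulo $p$ to a nonzero constant is a unit. Strassmann's theorem \cite{Cassels} states that the number of zeros in $\Z_p$ of a nonzero series $f=\sum_if_it^i\in\Z_p\la t\ra$ in one variable is at most the largest $i$ with $v_p(f_i)=v(f)$. Applying it one variable at a time shows that an element of $\Z_p\la t_1,\ldots,t_k,z\ra$ is determined by its specializations at $t\in\N^k$.

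\section{Accessibility Criteria}\label{sec:crit}

By the implicit function theorem and Sard's theorem, $\cA_k^+(x_0)$ has nonempty interior if $\partial\xi_k/\partial\bu$ has generic rank $n$, and has measure zero otherwise (cf.\ \cite{JS}). So the system is accessible from $x_0$ if and only if this rank equals $n$ for some $k$. The next lemma is a quantitative form of arguments from \cite{AKM,SPBK}. Let $\Phi^k(x,\bu)$ be the $k$-step transition map and let $M_k=\partial\Phi^k/\partial\bu$, a matrix over the field $\Q(x,u_0,u_1,\ldots)$.

\begin{lemma}\label{lem:test}
Assume that (\ref{eq:sys}) has a good prime. If $\rank M_n<n$, the system is not accessible from $x_0$. Otherwise there is a nonzero $h\in\Z[x]$ of size at most $d^{Cn}$ such that
\begin{enumerate}
\item[(i)] if $h(\xi_k)\ne0$, the system is accessible from $x_0$ in $k+n$ steps;
\item[(ii)] if $h(\xi_k)=0$ for all $k$, the system is not accessible from $x_0$.
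\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Phi$ is generically submersive, the forward shift $x\mapsto\Phi(x,u_0)$, $u_i\mapsto u_{i+1}$ is an endomorphism of the above field, and so it preserves ranks. Denote its $k$th power by the superscript $\la k\ra$, and put $A=\partial\Phi/\partial x$ and $B=\partial\Phi/\partial u$. The last $mk$ columns of $M_{k+1}$ form $M_k^{\la1\ra}$. If $\rank M_{k+1}=\rank M_k$, then $M_{k+1}$ and $M_k^{\la1\ra}$ have the same column space. So do
\[
M_{k+2}=[A^{\la k+1\ra}M_{k+1}\,|\,B^{\la k+1\ra}]\quad\text{and}\quad
M_{k+1}^{\la1\ra}=[A^{\la k+1\ra}M_k^{\la1\ra}\,|\,B^{\la k+1\ra}].
\]
Thus the ranks increase strictly from $\rank M_0=0$ until they become constant. If $\rank M_n<n$, then $\rank M_k<n$ for all $k$, which proves the first claim.

Otherwise write $\Phi^n=R/R_0$ by clearing denominators. The polynomials $R_i$ have total degree at most $2d^n$ and, by (\ref{eq:comp}), norm at most $2^{\tau d^n}$. Let $\mu(x,\bu)$ be a nonzero $n\times n$ minor of the polynomial matrix $R_0^2M_n$, and let $h(x)$ be a nonzero coefficient of $\mu$ with respect to $\bu$. Expanding the determinant shows that $h$ has size at most $d^{Cn}$. If $h(\xi_k)\ne0$, then $\mu(\xi_k,u_k,\ldots,u_{k+n-1})\ne0$. Hence the derivative of $\xi_{k+n}$ with respect to the last $n$ inputs has generic rank $n$, which gives (i). In case (ii), $\cA^+(x_0)$ lies in the zero set of $h$.
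\end{proof}

We next combine two known devices. Feedback makes a submersive system locally invertible (cf.\ \cite{Grizzle}), and a suitable iterate of a map that is locally invertible modulo $p$ is close to the identity in rescaled coordinates \cite{Bell,BGT}.

\begin{lemma}\label{lem:normal}
Let $p$ be a good prime. There are integers $0\le k_0<p^n$ and $1\le N<p^{2n+1}$, vectors $a_k\in\{0,\ldots,p-1\}^n$, and rational maps $G_k(y,w)\in\Z_p\la y,w\ra^n$ with $m$ inputs $w$, such that $a_k$ and $G_k$ are $N$-periodic for $k\ge k_0$ and the following holds. Put $y_0=(x_0-a_0)/p$ and $y_{k+1}=G_k(y_k,w_k)$.
\begin{enumerate}
\item[(i)] For all $h\in\Z[x]$ and all $k$, $h(\xi_k)=0$ if and only if $h(a_k+py_k)=0$.
\item[(ii)] Let $k_0\le j<k_0+N$, and let $G(y,\bw)$ be the composition of $G_j,\ldots,G_{j+N-1}$, where $\bw$ is a block of $N$ inputs. Then $G(y,\bw)\equiv y\pmod p$.
\item[(iii)] For such $j$, each of $G$ and $y_j$ can be written as $R/R_0$, where $R_0,\ldots,R_n$ are integer polynomials of size at most $s_0:=d^{\,6p^{2n+1}}$ and $R_0$ is congruent modulo $p$ to a nonzero constant.
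\end{enumerate}
\end{lemma}

\begin{proof}
The tail of the trajectory $\bar x_k$ contains a cycle of length $\lambda\le p^n$ along which (\ref{eq:sub}) holds. After deleting loops, this cycle is reached in $k_0<p^n$ steps. We may therefore assume that $(\bar x_k,\bar u_k)$ is $\lambda$-periodic and satisfies (\ref{eq:sub}) for $k\ge k_0$.

Let $\bar A_k,\bar B_k$ be the values of $A,B$ at $(\bar x_k,\bar u_k)$. For $k\ge k_0$ the matrix $[\bar A_k\,|\,\bar B_k]$ has rank $n$. Hence $\bar B_k$ maps some subspace $W\subseteq\F_p^m$ isomorphically onto a complement of the image of $\bar A_k$. Let $\bar K_k$ map $\ker\bar A_k$ isomorphically onto $W$ and vanish on a complement of $\ker\bar A_k$. Then $\bar A_k+\bar B_k\bar K_k$ is invertible. Choose these matrices $\lambda$-periodically, and put $\bar K_k=0$ for $k<k_0$. Lift $\bar x_k,\bar u_k,\bar K_k$ to $a_k,b_k,K_k$ with entries in $\{0,\ldots,p-1\}$, and define
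\begin{equation}\label{eq:Gk}
G_k(y,w)=\frac1p\Big(\Phi\big(a_k+py,\ b_k+pK_ky+p^2w\big)-a_{k+1}\Big).
\end{equation}
After the indicated substitution, $(P-a_{k+1}Q)/p$ has integer coefficients and $Q$ is congruent modulo $p$ to a nonzero constant. These are the numerator and the denominator of $G_k$, so $G_k\in\Z_p\la y,w\ra^n$. Taylor expansion gives
\[
G_k(y,w)\equiv G_k(0,0)+(\bar A_k+\bar B_k\bar K_k)\,y\pmod p .
\]

(i) The substitution $u_k=b_k+pK_ky_k+p^2w_k$ turns $\xi_k$ into $a_k+py_k$. Its Jacobian with respect to $w_0,w_1,\ldots$ is block triangular with diagonal blocks $p^2I$. So the substitution is dominant and does not annihilate any nonzero rational function.

(ii) The composition of $\lambda$ consecutive maps $G_k$, $k\ge k_0$, reduces modulo $p$ to an invertible affine map of $\F_p^n$. Different starting times give conjugate maps, so all have the same order $e$. View one of them as a square matrix of dimension $n+1$. By the Cayley--Hamilton theorem its powers are nonzero elements of a space of dimension at most $n+1$, so $e<p^{n+1}$. Take $N=\lambda e$.

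(iii) Put $L=2p^{2n+1}$, so that $j,N<L$. The affine forms substituted in (\ref{eq:Gk}) have norm at most $(n+2)p^2$. Hence the numerators and the denominator of $G_k$ have degree at most $d$ and norm at most $2^\eta$, where $\eta=\tau+d\log((n+2)p^2)\le\tau dL$. The vector $y_0$ has denominator $q_0$ and integer numerators of absolute value at most $2^\tau$. By (\ref{eq:comp}), the polynomials representing $G$ and $y_j$ have degree at most $d^L$ in $y$, and the logarithms of their norms are at most $\eta(1+d+\cdots+d^L)\le\tau d^{3L}$. The congruence for the denominators is preserved by composition.
\end{proof}

\section{Bounds on the length of the accessibility test}\label{sec:bounds}

We first collect the facts needed from effective algebra. For $E\subseteq\Z[y_1,\ldots,y_n]$, let $\cZ(E)$ be its zero set in $\CC^n$. Irreducibility and components are always understood over $\Q$.

\begin{proposition}[\cite{KPS}]\label{prop:KPS}
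Let $E=\{f_1,\ldots,f_l\}$ consist of integer polynomials in $n$ variables, of degree at most $D\ge1$, whose coefficients have absolute value at most $\exp H$, $H\ge0$.
\begin{enumerate}
\item[(i)] If $\cZ(E)=\emptyset$, then $a=\sum_ig_if_i$ for some nonzero integer $a$ and integer polynomials $g_i$ with
\[
\deg g_i\le4nD^n,\qquad \ln|a|\le4n(n+1)D^n\big(H+\ln l+(n+7)D\ln(n+1)\big).
\]
\item[(ii)] The degrees of the components of $\cZ(E)$ add up to at most $D^n$. The Chow form of each component, scaled to have coprime integer coefficients, has coefficients of absolute value at most $\exp\big(Cn^2D^n(H+\ln l+1)\big)$.
\end{enumerate}
\end{proposition}

Part (i) is \cite[Theorem 1]{KPS}. Part (ii) is a weak form of the geometric and arithmetic B\'ezout inequalities, see \cite[Sections 1.1, 1.2 and 2.2]{KPS}.

\begin{lemma}\label{lem:alg}
There is an absolute integer constant $c_1\ge1$ with the following property. Let $E\subseteq\Z[y]$ be a finite set of polynomials of size at most $s$, where $s\ge2$.
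\begin{enumerate}
\item[(i)] If $g\in\Z[y]$ has size at most $s$ and vanishes on $\cZ(E)$, then $ag^e$ lies in the ideal of $\Z[y]$ generated by $E$, for some integers $a\ne0$ and $e\ge1$ with $e\le s^{c_1n}$ and $\log|a|\le s^{c_1n}\tau$.
\item[(ii)] The set $\cZ(E)$ has at most $s^n$ components. Each is the zero set of a nonempty finite set of polynomials of size at most $s^{c_1n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are trivial if $\cZ(E)=\CC^n$. Otherwise replace $E$ by a maximal linearly independent subset, which has at most $(s+1)^n$ elements.

(i) We may assume $g\ne0$. Apply Proposition~\ref{prop:KPS}(i) to $E\cup\{1-zg\}$ in $n+1$ variables, substitute $z=1/g$, and clear denominators.

(ii) Let $V$ be a component of dimension $\rho<n$. Its Chow form is a polynomial in the coefficients of $\rho+1$ hyperplanes, of degree $\deg V\le s^n$ in each of them. It vanishes exactly when the hyperplanes have a common point on the projective closure of $V$. Substitute the hyperplanes $\{y':\lambda_i\cdot(y'-y)=0\}$, $0\le i\le\rho$, through a point $y$. The result vanishes for all $\lambda_0,\ldots,\lambda_\rho\in\CC^n$ if and only if $y\in V$. So its coefficients with respect to $\lambda$ define $V$. They have degree at most $ns^n$. The Chow form has at most $(n+1)^{ns^n}$ terms, and the substitution multiplies its norm by at most $n^{ns^n}$. Now apply Proposition~\ref{prop:KPS}(ii).
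\end{proof}

\subsection{A valuation attached to the attainable set}

In this subsection we fix a good prime $p$, the data of Lemma~\ref{lem:normal}, and an index $j$ with $k_0\le j<k_0+N$. Write $G=R/R_0$ as in that lemma. For a nonzero $g\in\Z[y]$ expand
\begin{equation}\label{eq:succ}
R_0(y,\bw)^{\deg g}\,g(G(y,\bw))=\sum_\alpha g_\alpha(y)\,\bw^\alpha .
\end{equation}
We call the polynomials $g_\alpha\in\Z[y]$ the \emph{successors} of $g$. For a set $E$, let $E^+$ consist of the elements of $E$ and all their successors.

\begin{lemma}\label{lem:val}
There is a function $\nu:\Z[y]\to\N\cup\{\infty\}$ such that
\begin{enumerate}
\item[(i)] $\nu(fg)=\nu(f)+\nu(g)$, $\nu(f+g)\ge\min\{\nu(f),\nu(g)\}$, and $\nu=v_p$ on $\Z$;
\item[(ii)] $\nu(g_\alpha)\ge\nu(g)$ for every successor $g_\alpha$ of $g$;
\item[(iii)] if $g(y_{j+Nt})=0$ for all integers $0\le t<T$, then $\nu(g)\ge T/2$;
\item[(iv)] $v(g(y_j))\ge\nu(g)$.
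\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bw_0$ be the block of the first $j$ inputs, so that $y_j\in\Z_p\la\bw_0\ra^n$. Take further independent blocks $\bw_1,\ldots,\bw_k$ of $N$ inputs each. On $\Z_p\la y,\bw_1,\ldots,\bw_k\ra$, let $\sigma_l$ be the operator that substitutes $G(y,\bw_l)$ for $y$, and let $\Delta_l=\sigma_l-1$. By Lemma~\ref{lem:normal}(ii), $\Delta_l$ increases $v$ by at least $1$. For $g\in\Z[y]$ put
\begin{equation}\label{eq:mahler}
g^{[k]}=\sum_{i\in\N^k}\binom{t_1}{i_1}\cdots\binom{t_k}{i_k}
\big(\Delta_1^{i_1}\cdots\Delta_k^{i_k}g\big)\Big|_{y=y_j},
\end{equation}
with $g^{[0]}=g(y_j)$. Since $v_p(i_l!)\le i_l/(p-1)\le i_l/2$, the term with index $i$ has valuation at least $|i|/2$, where $|i|=i_1+\cdots+i_k$. So the series converges in $\Z_p\la t_1,\ldots,t_k,\bw_0,\ldots,\bw_k\ra$.

For $t\in\N^k$, expanding each factor $\sigma_l^{t_l}=(1+\Delta_l)^{t_l}$ in place gives
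\begin{equation}\label{eq:word}
g^{[k]}(t)=\big(\sigma_1^{t_1}\cdots\sigma_k^{t_k}g\big)\big|_{y=y_j}.
\end{equation}
The operators need not commute for this. The right-hand side is the value of $g$ at the state reached from $y_j$ by applying the block $\bw_1$ exactly $t_1$ times, then $\bw_2$ exactly $t_2$ times, and so on. A series is determined by these specializations, so $g\mapsto g^{[k]}$ is a ring homomorphism. Hence $\nu_k(g):=v(g^{[k]})$ has the properties in (i).

Setting $t_{k+1}=0$ in $g^{[k+1]}$ gives $g^{[k]}$. Therefore $\nu_k(g)$ is nonincreasing in $k$, and so eventually constant. Define $\nu(g)$ to be its limit. Then (i) and (iv) hold.

To prove (ii), note that
\[
R_0\big(y^{[k]},\bw_{k+1}\big)^{\deg g}\;g^{[k+1]}\big|_{t_{k+1}=1}=\sum_\alpha g_\alpha^{[k]}\,\bw_{k+1}^\alpha ,
\]
where $y^{[k]}$ is the vector of images of the coordinate functions. Indeed, by (\ref{eq:succ}) and (\ref{eq:word}) this holds at every $t\in\N^k$. The series $g_\alpha^{[k]}$ do not involve $\bw_{k+1}$. Hence $\nu_k(g_\alpha)\ge\nu_{k+1}(g)\ge\nu(g)$ for all $k$.

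Under the hypothesis of (iii), the expression (\ref{eq:word}) vanishes whenever $|t|<T$, because it is obtained from $g(y_{j+N|t|})$ by identifying input blocks. So all terms of (\ref{eq:mahler}) with $|i|<T$ vanish. The other terms have valuation at least $T/2$, whatever the value of $k$.
\end{proof}

For a finite set $E$ put $\nu(E)=\min_{g\in E}\nu(g)$. Since $\nu$ is additive on products, it singles out a component of a variety, and no waiting for a return is needed.

\begin{lemma}\label{lem:select}
There is an absolute integer constant $c\ge1$ with the following property. Let $E$ be a nonempty finite set of polynomials of size at most $s$, where $s\ge2$, and suppose that $\nu(E)\ge M>s^{cn^2}\tau$. Then $\cZ(E)$ is nonempty and has a component $\cZ(E')$, where $E'$ is a finite set of polynomials of size at most $s^{cn}$ and $\nu(E')\ge M/s^{cn^2}$.
\end{lemma}

\begin{proof}
Let $\cZ(E_1),\ldots,\cZ(E_l)$, $0\le l\le s^n$, be the components, with equations as in Lemma~\ref{lem:alg}(ii). Choose $g_i\in E_i$ with $\nu(g_i)=\nu(E_i)$. Put $g=g_1\cdots g_l$, which is $1$ if $l=0$. Then $g$ vanishes on $\cZ(E)$ and has size at most $s^{(c_1+1)n}$. Let $\Lambda=s^{c_1(c_1+1)n^2}$. By Lemma~\ref{lem:alg}(i), the ideal generated by $E$ contains $ag^e$ with $e\le\Lambda$ and $\log|a|\le\Lambda\tau$. As $\nu$ is nonnegative, every element of this ideal has valuation at least $M$. Therefore
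\[
M\le v_p(a)+e\sum_{i=1}^l\nu(E_i)\le\Lambda\tau+\Lambda\sum_{i=1}^l\nu(E_i).
\]
Take $c=c_1(c_1+1)+2$, so that $s^{cn^2}\ge2\Lambda s^n$. Then $M>2\Lambda\tau$. Hence $l\ge1$, and $\nu(E_i)\ge M/(2\Lambda s^n)$ for some $i$.
\end{proof}

Call a finite set $E\subseteq\Z[y]$ a \emph{certificate} for $f\in\Z[y]$ if
\begin{equation}\label{eq:cert}
\cZ(E^+)=\cZ(E)\subseteq\cZ(f)\qquad\text{and}\qquad g(y_j)=0\ \text{ for all } g\in E .
\end{equation}
The following proposition is the gap estimate mentioned in the Introduction.

\begin{proposition}\label{prop:gap}
There is an integer $M_0\le\tau d^{\,(np)^{Cn}}$, depending only on $n,d,\tau,p$, such that the following are equivalent for every $f\in\Z[y]$ of size at most $s_0$:
\begin{enumerate}
\item[(i)] $\nu(f)\ge M_0$;
\item[(ii)] $f$ has a certificate;
\item[(iii)] $f(y_{j+Nt})=0$ for all $t\in\N$;
\item[(iv)] $\nu(f)=\infty$.
\end{enumerate}
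\end{proposition}

\begin{proof}
With $c$ from Lemma~\ref{lem:select}, define
\[
s_{i+1}=s_i^{\,cn+2},\qquad s_*=s_{n+2},\qquad M_i=\tau s_*^{\,cn^2(n+2-i)+3}\quad(0\le i\le n+2).
\]
Then $\log_d(M_0/\tau)=6p^{2n+1}(cn+2)^{n+2}\big(cn^2(n+2)+3\big)\le(np)^{Cn}$.

Assume (i) and put $E_0=\{f\}$. Suppose that $i\le n+1$, that $E_i$ consists of polynomials of size at most $s_i$, and that $\nu(E_i)\ge M_i$. Since $M_i>s_i^{cn^2}\tau$, Lemma~\ref{lem:select} gives a component $V_i=\cZ(E_i')$ of $\cZ(E_i)$, with equations of size at most $s_i^{cn}$ and with $\nu(E_i')\ge M_{i+1}$. Put $E_{i+1}=(E_i')^+$. By (\ref{eq:comp}) its elements have size at most $2s_0s_i^{cn}\le s_{i+1}$. By Lemma~\ref{lem:val}(ii), $\nu(E_{i+1})\ge M_{i+1}$. In this way we obtain nonempty irreducible varieties
\[
V_0\supseteq V_1\supseteq\cdots\supseteq V_{n+1},\qquad V_{i+1}\subseteq\cZ\big((E_i')^+\big)\subseteq V_i\subseteq\cZ(f).
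\]
A strict inclusion lowers the dimension, so $V_i=V_{i+1}$ for some $i$. The set $E=E_i'$ then satisfies the first condition in (\ref{eq:cert}).

Let $g\in E$ be nonzero. It has size at most $s_*$, and $\nu(g)\ge M_{n+2}=\tau s_*^3$. Multiply $g(y_j)$ by the denominator of $y_j$ raised to the power $\deg g$. By Lemma~\ref{lem:normal}(iii) and (\ref{eq:comp}), the result is an integer polynomial in $\bw_0$ of norm at most $2^{(s_*+s_*s_0)\tau}\le2^{\tau s_*^3}$. By Lemma~\ref{lem:val}(iv), all its coefficients are divisible by $p^{\tau s_*^3}$. Since $p>2$, they are zero. Thus $g(y_j)=0$, and (ii) holds.

Assume (ii), let $E$ be a certificate, and give all inputs integer values. The resulting states are rational and $p$-integral, and no denominator vanishes. By (\ref{eq:cert}), the state at time $j$ lies in $\cZ(E)$. If a state lies in $\cZ(E)=\cZ(E^+)$, then by (\ref{eq:succ}) so does the state $N$ steps later. Hence $f(y_{j+Nt})$ vanishes at all integer inputs, and therefore identically. This is (iii).

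Finally, (iii) implies (iv) by Lemma~\ref{lem:val}(iii), and (iv) implies (i).
\end{proof}

\subsection{Systems with a good prime}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let the system (\ref{eq:sys}) satisfy (\ref{eq:data}), and let $p$ be a good prime for it.
\begin{enumerate}
\item[(i)] Let $h\in\Z[x]$ with $\deg h\le d$ and $\|h\|\le2^\tau$. If $h$ vanishes on $\cA_k^+(x_0)$ for all $k\le\tau d^{\,(np)^{Cn}}$, then it vanishes on $\cA^+(x_0)$.
\item[(ii)] If the system is accessible from $x_0$, then $r(x_0)\le\tau d^{\,(np)^{Cn}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $C$ large enough, the hypothesis gives $h(\xi_k)=0$ for all $k\le k_0+N(2M_0+1)$. Fix $j$ with $k_0\le j<k_0+N$, and put $f(y)=h(a_j+py)$. This polynomial has degree at most $d$ and norm at most $2^\tau(2p)^d$, so its size is at most $s_0$. Since $a_{j+Nt}=a_j$, Lemma~\ref{lem:normal}(i) gives $f(y_{j+Nt})=0$ for $0\le t<2M_0$. Hence $\nu(f)\ge M_0$ by Lemma~\ref{lem:val}(iii). Proposition~\ref{prop:gap} and Lemma~\ref{lem:normal}(i) now give $h(\xi_{j+Nt})=0$ for all $t$. As $j$ varies, this covers all times $k\ge k_0$.

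(ii) Take $h$ from Lemma~\ref{lem:test}. By part (ii) of that lemma, $h(\xi_k)\ne0$ for some $k$. Apply part (i) of the theorem with $d$ and $\tau$ replaced by $d^{Cn}$ and $d^{Cn}\tau$. It shows that the least such $k$ obeys a bound of the form (\ref{eq:bound}), with a larger constant. By Lemma~\ref{lem:test}(i), $r(x_0)\le k+n$.
\end{proof}

\begin{corollary}\label{cor:unimod}
Let $Q=1$ and $q_0=1$. Suppose that for some $u^*\in\Z^m$ the map $\Phi(\cdot,u^*)$ has constant Jacobian determinant $\pm1$. If the system is accessible from $x_0$, then $r(x_0)\le\tau d^{\,(3n)^{Cn}}$.
\end{corollary}

\begin{proof}
The constant input $u^*$ shows that $3$ is a good prime.
\end{proof}

For systems without inputs, Proposition~\ref{prop:gap} also bounds the number of zeros when they are not consecutive. This makes the finiteness theorem of \cite{Bell,BGT} quantitative in the present setting.

\begin{corollary}\label{cor:dml}
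Let $m=0$, let $p$ be a good prime, and let $h$ be as in Theorem~\ref{thm:main}(i). Then $\{k\in\N:h(x(k))=0\}$ consists of infinite arithmetic progressions with a common difference $N<p^{2n+1}$ and at most $\tau d^{\,(np)^{Cn}}$ further integers.
\end{corollary}

\begin{proof}
Fix $j$ and $f$ as in the proof of Theorem~\ref{thm:main}. All operators $\sigma_l$ coincide, so $f^{[k]}=f^{[1]}(t_1+\cdots+t_k)$ by (\ref{eq:word}). Hence $\nu(f)=v(f^{[1]})$. If $h(x(j+Nt))$ is not zero for all $t$, then $v(f^{[1]})<M_0$ by Proposition~\ref{prop:gap}. By (\ref{eq:mahler}), the coefficient of $t^i$ in $f^{[1]}$ has valuation at least $i/2$. Strassmann's theorem shows that $f^{[1]}$ has fewer than $2M_0$ zeros. Altogether there are at most $k_0+2NM_0$ further integers.
\end{proof}

\subsection{Pointwise submersive systems}

\begin{theorem}\label{thm:sub}
Let the system (\ref{eq:sys}) satisfy (\ref{eq:data}) and be pointwise submersive. Then it has a good prime $p\le(nd)^{Cn}\tau$. If it is accessible from $x_0$, then
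\[
r(x_0)\le2^{(nd\tau)^{Cn^2}} .
\]
\end{theorem}

\begin{proof}
Let $\mu$ range over the $n\times n$ minors of the polynomial matrix $Q^2\,\partial\Phi/\partial(x,u)$. The products $Q\mu$ have total degree at most $\delta=(2n+1)d$ and size at most $(nd)^C$. By pointwise submersivity, their coefficients with respect to $u$ have no common zero in $\CC^n$. Lemma~\ref{lem:alg}(i) with $g=1$ shows that the ideal generated by these coefficients in $\Z[x]$ contains an integer $a\ne0$ with $\log|a|\le(nd)^{Cn}\tau$.

By Chebyshev's lower bound for the product of the first primes, the least prime not dividing an integer $b\ge2$ is at most $C\log b$. So there is a prime $p\le(nd)^{Cn}\tau$ that does not divide $aq_0\,\delta!$. Let $\bar x\in\F_p^n$. Since $p\nmid a$, some $(Q\mu)(\bar x,\cdot)$ is a nonzero polynomial over $\F_p$. Its degree is less than $p$, so it is nonzero at some $\bar u\in\F_p^m$. Thus (\ref{eq:sub}) can be met at every state of $\F_p^n$, and $p$ is good. The bound on $r(x_0)$ follows from Theorem~\ref{thm:main}(ii).
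\end{proof}

\begin{example}
A polynomial system is pointwise submersive if $\Phi(\cdot,u^*)$ has a polynomial inverse for one value $u^*$. The class is wider than this. The rotating coil model of \cite{SPBK} has $\Phi=(x_1+Tx_2,\ x_2+T(ax_1u-bx_2))$ and $\det\partial\Phi/\partial x=1-bT-aT^2u$. The rational example there has $\Phi=(x_2/(u+x_1),\ x_1+x_2)$ and $\det\partial\Phi/\partial x=-(u+x_1+x_2)/(u+x_1)^2$. Both are pointwise submersive, the first provided that $aT\ne0$.
\end{example}

Algebraic data can be reduced to rational data.

\begin{corollary}\label{cor:algebraic}
Let $\theta$ be a real algebraic integer of degree $\kappa$ whose minimal polynomial has norm at most $2^\tau$. Allow the coefficients of $P,Q$ and the entries of $z_0$ to lie in $\Z[\theta]$, with (\ref{eq:data}) imposed on their expansions in the basis $1,\theta,\ldots,\theta^{\kappa-1}$. If the system is pointwise submersive and accessible from $x_0$, then $r(x_0)\le2^{(\kappa nd\tau)^{C\kappa^2n^2}}$.
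\end{corollary}

\begin{proof}
Substitute $x=\sum_{i<\kappa}\theta^ix^{(i)}$ and $u=\sum_{i<\kappa}\theta^iu^{(i)}$. Multiplication by $Q$ becomes a $\kappa\times\kappa$ polynomial matrix, which we invert by Cramer's rule. This gives a system of the form (\ref{eq:sys}) over $\Z$, with $\kappa n$ states and with $d,\tau$ replaced by $\kappa d$ and $(\kappa d)^C\tau$. A complex linear change of coordinates turns it into the product of the $\kappa$ Galois conjugates of the original system, with independent inputs and conjugate initial states. Its denominator becomes the product of the conjugates of $Q$. So the new system is pointwise submersive. Conjugation preserves the generic rank of $\partial\xi_k/\partial\bu$. Hence the new system is accessible in $k$ steps exactly when the original one is, and Theorem~\ref{thm:sub} applies.
\end{proof}

To decide accessibility it is not necessary to run the rank test for all these steps. One can search for certificates instead.

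\begin{theorem}\label{thm:alg}
Let a pointwise submersive system (\ref{eq:sys}), including its rational initial state, be given with coefficients in binary and exponents in unary. Accessibility from $x_0$ can be decided deterministically in time $2^{2^{\ell^{C}}}$, where $\ell$ is the length of the data. The same holds for deciding whether a given $h\in\Z[x]$ vanishes on $\cA^+(x_0)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:test} reduces the first question to the second, for a polynomial $h$ of exponential size that is computable in exponential time. The second question is answered by Algorithm~\ref{alg} in the Appendix. When applying Proposition~\ref{prop:gap} below, we enlarge $d$ and $\tau$ so that they also bound $h$.

If the algorithm finds a certificate for every $j$, then $h$ vanishes on $\cA^+(x_0)$ by Proposition~\ref{prop:gap} and Lemma~\ref{lem:normal}(i). Conversely, suppose that $h$ vanishes there, and fix $j$. Then $\nu(f)=\infty$. The product argument of Lemma~\ref{lem:select} shows that if $\nu(E)=\infty$, then $\nu(E')=\infty$ for some component $\cZ(E')$ of $\cZ(E)$. No size estimate is needed for this, so it holds for any choice of defining equations. Hence the lists $\mathcal F_i$ contain sets $E_i'$ with $\nu(E_i')=\infty$ such that $\cZ(E_{i+1}')$ is a component of $\cZ((E_i')^+)$. Two consecutive varieties in this chain coincide. By Lemma~\ref{lem:val}(iv), the corresponding set is a certificate. So the algorithm is correct.

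We estimate the running time. By Theorem~\ref{thm:sub}, the numbers $p$, $k_0$, $N$ and the cost of the graph search are at most $2^{\ell^C}$. For the decompositions we use the algorithm of Chistov and Grigoriev \cite{Chistov,Grigoriev}. Given $l$ polynomials over $\Q$ in $n$ variables, of degree less than $D$ and bit size at most $H$, it finds the dimension and defining equations of every component of their zero set, in time polynomial in $l$, $H$ and $D^{n^2}$. For irreducible $\cZ(E)$, the equality $\cZ(E^+)=\cZ(E)$ is tested by comparing dimensions.

The polynomials representing $G$ and $y_j$ have $n'\le n+m(k_0+N)\le2^{\ell^C}$ variables and total degree at most $2d^{k_0+N}$. They can be expanded in doubly exponential time. Let $\Lambda\ge2$ bound the number, the degrees and the bit sizes of all polynomials present at some stage. Forming successors, substituting $y_j$ and decomposing take time at most $\Lambda^{(nn')^C}$, and this also bounds the data of the next stage. There are $n+2$ stages for each $j$, and $(nn')^{C(n+2)}\le2^{\ell^C}$. Since $\Lambda$ is initially doubly exponential, so is the total time.
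\end{proof}

For $m=0$, Theorem~\ref{thm:alg} decides in doubly exponential time the zeroness problem of \cite{CDMP} for all polynomial recursive sequences over $\Q$ whose update map has a nonzero constant Jacobian determinant.

The last example lies outside the pointwise submersive class. It shows that under generic submersivity alone, doubly exponential delays do occur at integer states, and small good primes need not exist.

\begin{example}\label{ex:double}
Let $n=3l+1$, $l\ge1$, with states $\beta_0$ and $\alpha_i,\beta_i,\gamma_i$ for $1\le i\le l$. Put $\pi_i=\beta_0\beta_1\cdots\beta_i$. Define $F$ by $\beta_0\mapsto1-\beta_0$ and
\[
\alpha_i\mapsto(1-\pi_{i-1})(\alpha_i+1),\qquad
\gamma_i\mapsto(1-\pi_i)(\gamma_i+\pi_{i-1}),\qquad
\beta_i\mapsto\pi_{i-1}+(1-\pi_{i-1})\,\beta_i\,\frac{\gamma_i-\alpha_i}{\alpha_i+1}.
\]
Start from $\beta_0=0$ and $(\alpha_i,\beta_i,\gamma_i)=(0,1,0)$. Then $\pi_0(t)$ is the indicator function of the times $t\equiv-1\pmod2$. Suppose that $\pi_{i-1}(t)$ is the indicator of $t\equiv-1\pmod q$. Induction on $t$ gives
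\[
\alpha_i(t)=t\bmod q,\qquad\gamma_i(t)=\lfloor t/q\rfloor\bmod q,\qquad\beta_i(t)=\binom{\gamma_i(t)}{\alpha_i(t)} .
\]
For $0\le\gamma<q$, the number $\binom{\gamma}{q-1}$ is $1$ if $\gamma=q-1$ and $0$ otherwise. So $\pi_i(t)$ is the indicator of $t\equiv-1\pmod{q^2}$.

The system $x(t+1)=F(x(t))+\pi_l(x(t))u(t)$, $u(t)\in\R^n$, is generically submersive and satisfies (\ref{eq:data}) with $d,\tau\le Cn$. It has $r(x_0)=2^{2^l}$. Before the input acts, the denominator $\alpha_l+1$ takes every value from $1$ to $2^{2^{l-1}}$. Hence no prime up to that number is good.
\end{example}

\section{Conclusion}

For pointwise submersive rational systems with rational data, both the length of the accessibility test and the time needed to decide accessibility are at most doubly exponential. When the dimension and a good prime are fixed, the length is at most polynomial in the degree and linear in the bit size. The reason is that, along each residue class of times modulo an explicitly bounded period, the attainable sets define one valuation on the polynomials in the state. This valuation leads to an invariant variety through a descent of at most $n+2$ stages.

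Three questions are not settled here. Within the pointwise submersive class there is one exponential between Example~\ref{ex:counter} and Theorem~\ref{thm:sub}. We do not know whether the factor $\tau$ can be removed from Corollary~\ref{cor:unimod}. Finally, the method gives no elementary bound under generic submersivity alone, because it then provides no control on the existence or the size of a good prime.

\section*{Appendix}

Algorithm~\ref{alg} decides whether $h$ vanishes on $\cA^+(x_0)$ for a pointwise submersive system. To test accessibility, first check that $\rank M_n=n$ and take $h$ from Lemma~\ref{lem:test}. The system is then accessible from $x_0$ exactly when the answer is ``no''. Each component is stored as a finite set of integer polynomials that define it.

\begin{algorithm}[H]
\caption{(Does $h$ vanish on $\cA^+(x_0)$?)}\label{alg}
\begin{algorithmic}[1]
\State find the least good prime $p$, and $k_0,N,a_k,G_k$ as in Lemma~\ref{lem:normal}
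\State \textbf{if} $h(a_k+py_k)\ne0$ for some $k<k_0$ \textbf{then return} ``no''
\For{$j=k_0,\ldots,k_0+N-1$}
  \State compute $G$, $y_j$ and $f(y)=h(a_j+py)$
  \State $\mathcal F_0\leftarrow$ the list of components of $\cZ(f)$
  \For{$i=0,\ldots,n$}
    \State $\mathcal F_{i+1}\leftarrow$ the list of components of all sets $\cZ(E^+)$, $E\in\mathcal F_i$
  \EndFor
  \State \textbf{if} no $E\in\mathcal F_0\cup\cdots\cup\mathcal F_n$ satisfies (\ref{eq:cert}) \textbf{then return} ``no''
\EndFor
\State \textbf{return} ``yes''
\end{algorithmic}
\end{algorithm}

\end{document}
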